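# Detecting Guaranteed Outliers Under Interval Uncertainty: Faster Exact Algorithms and Computational Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ reference values are known only up to intervals. A new value is a guaranteed outlier if it misses the interval $[E-k_0\sigma,\,E+k_0\sigma]$ for every admissible choice of the reference values, where $E$ is their mean and $\sigma$ their standard deviation. Kreinovich, Longpré, Patangay, Ferson, and Ginzburg showed that the two thresholds of this test are NP-hard to compute. They computed them in $O(2^C n^2)$ steps when $1+1/k_0^2<n$ and at most $C$ "narrowed" intervals share a point.

Under the same assumptions, we compute both thresholds exactly in $O(n\log n+D^{3/2}\sqrt{n\,2^D})$ steps, where the parameter $D\le C$ counts only narrowed intervals that contain one another. The same bound holds for the largest variance, where it replaces the bound $O(n\log n+n\,2^C)$.

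We also prove two results for $k_0\ge1$. For rational $k_0$, a reduction from batches of partition problems explains the term $\sqrt{n\,2^C}$. For arbitrary fixed intervals, the test can be carried out exactly in expected linear time if the tested value is random with density $O(1/(k_0\delta))$, where $\delta$ is the root mean square half-width.

## 1 Introduction

**Outliers and interval data.** Given reference values $x_1,\ldots,x_n$, put
$$E=\frac1n\sum_{i=1}^n x_i,\qquad M=\frac1n\sum_{i=1}^n x_i^2,\qquad \sigma=\sqrt{M-E^2}.$$
The $k_0$-sigma rule rejects a new value $x$ when it is smaller than $L=E-k_0\sigma$ or larger than $U=E+k_0\sigma$.

A measurement usually tells us only that $x_i$ lies in an interval $\mathbf x_i=[\underline x_i,\overline x_i]=[\widetilde x_i-\Delta_i,\widetilde x_i+\Delta_i]$. Following [7], we call $x$ a *guaranteed outlier* if the rule rejects it at every point of the box $\mathbf x_1\times\ldots\times\mathbf x_n$. Equivalently, $x\notin[\underline L,\overline U]$, where $\underline L$ is the minimum of $L$ and $\overline U$ is the maximum of $U$ on this box.

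Throughout the paper, we write
$$\alpha=1/k_0,\qquad \gamma=1+\alpha^2,\qquad \beta=\gamma/n,$$
and, as in [7], we assume that $\gamma<n$. The $i$-th *narrowed interval* is
$$[a_i,b_i]=[\widetilde x_i-\beta\Delta_i,\ \widetilde x_i+\beta\Delta_i].$$
We let $C$ be the largest number of narrowed intervals with a common point. A *step* is an arithmetic operation, a square root, or a comparison.

**What was known before.** Kreinovich et al. [7] proved that computing $\overline U$ and $\underline L$ is NP-hard. Their Theorem 4.3 and its proof give an algorithm with $O(2^Cn^2)$ steps.

Dantsin et al. [3] obtained the bound $O(n\log n)$ when no narrowed interval lies in the interior of another. If the data split into $H\ge2$ families with no nested pair in any family (the case of $H$ measuring instruments), the known bound is $O(n^H)$; see [9].

More is known about the largest variance, which corresponds to $\alpha=0$. Without nesting, it can be computed in linear time [12], and there is a pseudopolynomial algorithm for general data [1]. Rada, Černý, and Sokol [11] obtained $O(n\log n+n\,2^C)$, the best worst-case bound in terms of $C$ that we know of. They also showed that their algorithm takes almost linear time on average when all the intervals are drawn from a suitable random model.

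**What we do in this paper.**

- In Section 2, we compute $\overline U$, $\underline L$, and the largest variance in $O(n\log n+D^{3/2}\sqrt{n\,2^D})$ steps, with $D\le C$. Even when $D=C$, the second term is, up to the factor $D^{3/2}$, the square root of the term $n\,2^C$ of [11]. The case $D=1$ is the result of [3].
- In Section 3, for rational $k_0\ge1$, we encode many unrelated partition problems in one outlier test. On these inputs, our bound matches the cost of applying the meet-in-the-middle method to each problem separately, up to polynomial factors.
- In Section 4, for $k_0\ge1$, we allow arbitrary intervals. We show that the exact test takes expected linear time when the tested value alone is random and is not too concentrated.

## 2 How Fast Can We Detect Guaranteed Outliers?

**Nesting instead of intersection.** We say that an index $j$ *covers* an index $i$ if $a_j<a_i$ and $b_i<b_j$. Let $d_i$ be the number of covers of $i$, and put
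$$D=1+\max_i d_i .$$
Clearly $D\le C$, and the gap can be large. For example, suppose that all midpoints coincide, one interval is wide, and the others have the same smaller width. Then $C=n$ and $D=2$.

**Simplification of the problem.** Changing the signs of all the data turns the computation of $\underline L$ into that of $\overline U$ and preserves $D$. Further, $U=k_0J$, where
$$J=\sigma+\alpha E .$$
So it suffices to maximize $J$. In this section we also allow $\alpha=0$, which gives the largest standard deviation.

The maximum is attained at a vertex of the box. At a vertex, we call an index $i$ *low* if $x_i=\underline x_i$ and *high* if $x_i=\overline x_i$. As in [7], we use the quantity $\mu=E-\alpha\sigma$.

**Main idea.** Like Horowitz and Sahni [5], we split the variables into two groups, list the candidate assignments for each group, and search for the best pair. We split by the number of covers, at a level $h$. Direct enumeration then gives lists of about $n\,2^h$ and $n\,2^{D-h}$ entries. The main point of the proof is that the first list can be cut to $(D+1)\,2^h$ entries without knowing anything about the optimal assignment of the second group.

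**Algorithm.** The algorithm $\mathcal A$ has five stages.

- *Sorting.* We treat the intervals of width 0 as constants. We renumber the others so that the pairs $(a_i,b_i)$ are in non-decreasing lexicographic order, and we list the covers of each index. Now $j$ covers $i$ if and only if $j<i$ and $b_j>b_i$.

- *Splitting.* We take
$$h=\min\Bigl(D,\ \Bigl\lceil\tfrac12\log_2(n\,2^D/D)\Bigr\rceil\Bigr).$$
An index $i$ is *outer* if $d_i<h$, and *inner* otherwise.

- *The inner list.* This is a list of assignments to the inner indices. It contains the all-high assignment. For each inner $i$, it also contains every assignment in which
  - the inner indices $j>i$ are high, and
  - the inner indices $j\le i$ that do not cover $i$ are low.

- *The outer list.* This is a list of assignments to the outer indices, and it too contains the all-high assignment. For $g=0,\ldots,h-1$, let $i_1<i_2<\ldots$ be the indices with exactly $g$ covers; we call them *layer* $g$. We place the covers of $i_1$ in $g$ slots, one in each. On passing from $i_k$ to $i_{k+1}$, the common covers keep their slots and the new covers take the vacated ones.

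  For each pattern $\tau\in\{\text{low},\text{high}\}^g$, let $z^k$ be the vertex of the whole box at which
  - each cover of $i_k$ has the value that $\tau$ gives to its slot,
  - all other indices $j\le i_k$ are low, and
  - all indices $j>i_k$ are high.

  By binary search, we find the largest $k$ for which $\mu(z^k)\ge a_{i_k}$, and we call it $k^*$. If it exists, we add to the list the outer parts of all $z^k$ with $\max(1,k^*-D)\le k\le k^*$.

- *Combining.* For each entry of the outer list, we find the entry of the inner list that maximizes $J$, using the binary search of Lemma 6.4. We return the best pair.

**Theorem 2.1.** *Let $\alpha\ge0$ and $1+\alpha^2<n$. For all interval data, the algorithm $\mathcal A$ finds a vertex that maximizes $\sigma+\alpha E$ in*
$$O\bigl(n\log n+D^{3/2}\sqrt{n\,2^D}\bigr)$$
*steps, with an absolute implied constant. In particular, this bound holds for computing $\overline U$ and $\underline L$ (with $\alpha=1/k_0$) and the largest variance (with $\alpha=0$).*

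(All proofs are collected in Section 6.)

*Comments.*

- The running time is $O(n\log n)$ whenever $D\le\log_2n-\log_2\log_2n$. The bound of [7] is quadratic only for bounded $C$; ours is at most quadratic for all $D\le3\log_2n-3\log_2\log_2n$.
- In the search for the vertex, square roots occur only in comparisons and can be removed by squaring. For rational data and rational $\alpha$, rational arithmetic therefore suffices.
- The index $j$ covers $i$ exactly when $|\widetilde x_i-\widetilde x_j|<\beta(\Delta_j-\Delta_i)$, so $D$ cannot grow when $k_0$ grows. Thus, if $x$ is a guaranteed outlier and we estimate its degree of outlier-ness by bisection over larger values of $k_0$, every test obeys the same bound.

The combining stage also improves the bound for several measuring instruments. Call a sequence of indices a *chain* if each of them covers the next. With $H$ instruments, no chain has more than $H$ members, because nested narrowed intervals come from nested original intervals.

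**Theorem 2.2.** *Let $1+\alpha^2<n$, and fix $H\ge1$. If no chain has more than $H$ members, then $\overline U$ and $\underline L$ can be computed in $O(n^{\lceil H/2\rceil}\log n)$ steps.*

## 3 Can the Square-Root Bound Be Improved?

One might hope to remove the factor $\sqrt n$ and obtain $O(n\log n+2^{C/2})$. The next result shows what this would require. In the *partition problem*, we are given positive integers $w_1,\ldots,w_m$ and ask whether $\sum s_iw_i=0$ for some signs $s_i=\pm1$.

**Theorem 3.1.** *Fix a rational $k_0\ge1$. Suppose that we are given $N=2^j$ partition problems, each with $m$ integers of at most $B$ bits. In time $N\cdot\mathrm{poly}(m,j,B)$, we can construct a rational number $x$ and $n\le3N(m+3)$ intervals with rational endpoints such that $C\le m+j+4$, and $x$ is a guaranteed outlier if and only if none of the $N$ problems is solvable.*

*Comments.*

- The reduction in [7] encodes one partition problem. Here, doubling the number of problems adds only 1 to the bound on $C$.
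- On these inputs, Theorem 2.1 gives $N\,2^{m/2}\,\mathrm{poly}(m,j)$ steps. Up to the polynomial factor, this is the cost of $N$ separate runs of the algorithm of [5].
- An algorithm with $O(n\log n+n^p2^{qC})$ steps would process the batch in $(N+N^{p+q}2^{qm})\cdot\mathrm{poly}(m,j,B)$ steps. If $p+q<1$, then, for a suitable $N=2^{O(m)}$, it would spend only polynomially many steps per problem on $N$ unrelated partition problems. This applies in particular to $p=0$, $q=1/2$.
- This is a reduction and does not give an unconditional lower bound. Nor do we claim that $1/2$ is the best exponent: for a single subset sum problem, that exponent has recently been lowered [8, 10]. We do not know whether those methods apply to $\overline U$.

## 4 What If the Intervals Are Arbitrary?

When $D$ is large, $\overline U$ may be hard to compute. To classify one value $x$, however, we only need to compare it with the thresholds. We show that, for every data set, this comparison is expensive only for a small set of values $x$.

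In this section, $k_0\ge1$. Put
$$\delta^2=\frac1n\sum_{i=1}^n\Delta_i^2,\qquad G=\max\bigl(\sigma^2-\alpha^2(x-E)^2\bigr),$$
where the maximum is over the box. The value $x$ is a guaranteed outlier exactly when $G<0$.

**Algorithm.** If $\delta=0$ or $n\le32$, the algorithm $\mathcal B$ checks all the distinct vertices. Otherwise, it proceeds as follows.

- In linear time, it computes a number $\widehat G$ with $\widehat G-2\delta^2/n\le G\le\widehat G$ (Lemma 6.5). It stops if these bounds decide whether $G<0$.
- For $\eta=4^{-r}\delta^2/n$, $r=0,1,\ldots$, it computes a number $G_\eta$ with $G_\eta\le G\le G_\eta+\eta$ (Lemma 6.6). It stops as soon as these bounds decide the question.
- To ensure termination when $G=0$, it alternates the steps of these rounds with the steps of an exhaustive search over the vertices.

**Theorem 4.1.** *Let $k_0\ge1$ and $1+1/k_0^2<n$. For all intervals and all $x$, the algorithm $\mathcal B$ correctly decides whether $x$ is a guaranteed outlier. If the intervals are fixed arbitrarily and $x$ is random with density at most $\varphi$, then the expected number of steps is*
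$$O\bigl(n\,(1+k_0\,\varphi\,\delta)\bigr).$$

*Comment.* For fixed $k_0$, the bound is linear if, for example, $x$ contains an independent uniform measurement error whose size is of order $\delta$. In [11], all $n$ intervals are random. Here they may be chosen by an adversary.

## 5 Conclusions

When $1+1/k_0^2<n$, the thresholds for guaranteed outliers can be computed exactly in $O(n\log n+D^{3/2}\sqrt{n\,2^D})$ steps. This improves the bound $O(2^Cn^2)$ in its dependence on $n$, in the base of the exponential, and in the parameter itself. For rational $k_0\ge1$, any improvement of the two exponents $1/2$ would carry over to batches of partition problems. For $k_0\ge1$ and arbitrary intervals, a tested value with density $O(1/(k_0\delta))$ can be classified exactly in expected linear time.

## 6 Proofs

**Common notation.** Points of the box are denoted by $z$. For real $t$, put
$$Q_t=\sigma^2-(t-\alpha E)^2=M-\gamma E^2+2\alpha tE-t^2=(J-t)(t-\alpha E+\sigma). \tag{1}$$
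Put also $\mu_t=\gamma E-\alpha t$. Since $\mu=\gamma E-\alpha J$, we have $\mu_t(z)=\mu(z)$ for $t=J(z)$. The following facts come directly from (1).

- (a) For $\alpha>0$, we have $x\in[L,U]$ if and only if $Q_{\alpha x}\ge0$.
- (b) We have $J\ge t$ if and only if $\alpha E\ge t$ or $Q_t\ge0$.
- (c) If $t\ge J$, then $Q_t\le0$, with equality exactly when $t=J$. So, if $t$ is the maximum of $J$ on a set, then $J$ and $Q_t$ have the same maximizers on that set.
- (d) In each coordinate, $Q_t$ is quadratic with leading coefficient $(1-\beta)/n>0$. Hence its maximum on the box is attained at a vertex. By (c), the same is true for $J$.

Let $i$ be low at a vertex $z$, and let $z^+$ be obtained by making it high. Then $E$ grows by $2\Delta_i/n$ and $M$ grows by $4\Delta_i\widetilde x_i/n$. Therefore $\mu_t(z^+)=\mu_t(z)+2\beta\Delta_i$, and
$$Q_t(z^+)-Q_t(z)=\frac{4\Delta_i}{n}\bigl(a_i-\mu_t(z)\bigr)=\frac{4\Delta_i}{n}\bigl(b_i-\mu_t(z^+)\bigr). \tag{2}$$

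Until the end of the proof of Theorem 2.2, all indices have $\Delta_i>0$ and are numbered as in the algorithm $\mathcal A$.

**Lemma 6.1.** *The difference $J(z^+)-J(z)$ has the same sign as $a_i-\mu(z)$.*

*Proof.* Take $t=J(z)$, so that $Q_t(z)=0$. By (1) and (2),
$$\bigl(J(z^+)-J(z)\bigr)\Bigl(\sigma(z)+\sigma(z^+)-\frac{2\alpha\Delta_i}{n}\Bigr)=\frac{4\Delta_i}{n}\bigl(a_i-\mu(z)\bigr).$$
The standard deviation is a seminorm, so $\sigma(z)+\sigma(z^+)\ge\sigma(z^+-z)=2\Delta_i\sqrt{n-1}/n$. Since $\alpha^2<n-1$, the second factor on the left is positive. ∎

**Lemma 6.2.** *If $\mu(z^+)\le c$ and $a_i\le c$, then $\mu(z)<c$.*

*Proof.* Suppose that $\mu(z)\ge c$. Then $\mu(z)\ge a_i$, so $J(z^+)\le J(z)$ by Lemma 6.1. Since $E(z^+)>E(z)$ and $\mu=\gamma E-\alpha J$, we get $\mu(z^+)>\mu(z)\ge c$, a contradiction. ∎

The next lemma is the exchange argument of [3], applied to one non-nested pair at a time.

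**Lemma 6.3.** *There is a vertex $z^*$ that maximizes $J$ and has the following property: if $j<i$, $j$ is high, and $i$ is low, then $j$ covers $i$.*

*Proof.* Among the maximizing vertices, choose $z^*$ with the smallest sum of low indices. Put $t=J(z^*)$ and $u=\mu(z^*)$. Suppose that a pair $j<i$ violates the property. Then $a_j\le a_i$ and $b_j\le b_i$. Since $z^*$ maximizes $Q_t$, formula (2) gives $a_i\le u\le b_j$.

Make $j$ low and then make $i$ high. By (2), $Q_t$ changes by $4/n$ times
$$\Delta_j(u-b_j)+\Delta_i(a_i-u+2\beta\Delta_j).$$
This expression is affine in $u$. It equals $\Delta_j(b_i-b_j)\ge0$ at $u=a_i$, and it equals $\Delta_i(a_i-a_j)\ge0$ at $u=b_j$. Hence it is non-negative, and the new vertex is also a maximizer. Its sum of low indices is smaller, a contradiction. ∎

**Lemma 6.4.** *Split the indices into two groups, and let $X$ and $Y$ be non-empty lists of assignments to these groups. Suppose that each assignment is given with its contributions to $E$ and $M$. Then a pair in $X\times Y$ with the largest $J$ can be found in $O((|X|+|Y|)\log(2|Y|))$ steps.*

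*Proof.* Include the constant data in the contributions of $X$. For contributions $(e,f)$ from $X$ and $(e',f')$ from $Y$, formula (1) reads
$$Q_t=\bigl[f-\gamma e^2+2\alpha te-t^2\bigr]+\bigl[f'-\gamma e'^2+2e'u\bigr],\qquad u=\alpha t-\gamma e. \tag{3}$$
The second bracket is a linear function of $u$ determined by the entry of $Y$ alone. We compute the upper envelope $\Lambda(u)$ of these $|Y|$ lines once, by sorting them by slope and scanning.

Fix $(e,f)$, and let $t_0$ be the largest value of $J$ that it attains with an entry of $Y$. By (c), every line that attains $\Lambda$ at $u_0=\alpha t_0-\gamma e$ gives a best partner. So it suffices to locate $u_0$ among the breakpoints of $\Lambda$ by binary search.

If $\alpha=0$, then $u_0$ is known. Otherwise, for a breakpoint $u$, put $t=(u+\gamma e)/\alpha$. Then $u\le u_0$ if and only if $t\le t_0$. By (b) and (3), this holds if and only if
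$$t\le\alpha\bigl(e+\max_Y e'\bigr)\qquad\text{or}\qquad f-\gamma e^2+2\alpha te-t^2+\Lambda(u)\ge0 .$$
Each such test takes $O(1)$ steps. ∎

**Proof of Theorem 2.1.** Let $z^*$ be the vertex from Lemma 6.3. Every pair of list entries forms a vertex of the box. By Lemma 6.4, the algorithm is therefore correct if the two parts of $z^*$ appear in the two lists.

Covering is transitive, so $d_j<d_i$ whenever $j$ covers $i$. Consequently, *an inner index never covers an outer index, and no index covers another index of the same layer.*

*1. The inner list.* If $z^*$ has a low inner index, let $i$ be the largest one. The later inner indices are high. By Lemma 6.3, the earlier indices that do not cover $i$ are low. So the inner part of $z^*$ is in the list.

Next, every inner index $i$ has at least $h$ outer covers. Indeed, among $i$ and its inner covers, choose $y$ with the smallest $d_y$. All the covers of $y$ are outer, there are at least $h$ of them, and they all cover $i$. Thus $i$ has at most $D-1-h$ inner covers. The inner list therefore has at most $1+n\,2^{D-1-h}$ entries. If $h=D$, there are no inner indices, and the list has one entry.

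*2. The binary search is valid.* Fix a layer and a pattern. Within the layer, both $a_{i_k}$ and $b_{i_k}$ are non-decreasing in $k$. Hence, as $k$ grows, any index $j$ passes through the following three phases in order, some of which may be empty:

- $j>i_k$, and $j$ is high in $z^k$;
- $j$ covers $i_k$, and so keeps one slot and one value;
- $j\le i_k$ and $b_j\le b_{i_k}$, and $j$ is low in $z^k$.

Thus $z^{k+1}$ is obtained from $z^k$ by making some high indices low. Each of these indices $j$ satisfies $j\le i_{k+1}$, and hence $a_j\le a_{i_{k+1}}$.

Call $k$ *good* if $\mu(z^k)\ge a_{i_k}$. If $k$ is not good, then $\mu(z^k)<a_{i_{k+1}}$. Applying Lemma 6.2 repeatedly with $c=a_{i_{k+1}}$, we see that $k+1$ is not good either. So the good values form an initial segment, and binary search finds $k^*$.

*3. The outer list contains the outer part of $z^*$.* We may assume that $z^*$ has a low outer index. Write the largest one as $i_k$ in its layer, and choose the pattern that agrees with $z^*$ on the covers of $i_k$. By Lemma 6.3, $z^k$ agrees with $z^*$ on all $j\le i_k$. All later indices are high in $z^k$. So $z^k\ge z^*$ coordinatewise, and the two vertices have the same outer part. It remains to prove that $k\le k^*\le k+D$.

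We have $E(z^k)\ge E(z^*)$ and $J(z^k)\le J(z^*)$, so $\mu(z^k)\ge\mu(z^*)$. Since $i_k$ is low at the maximizer $z^*$, Lemma 6.1 gives $\mu(z^*)\ge a_{i_k}$. Thus $k$ is good, and $k^*\ge k$.

Now put $l=k+D+1$. If the layer has fewer than $l$ members, we are done. Otherwise, we show that $l$ is not good.

We first claim that every index $j$ that is low in $z^*$ is low in $z^l$.

- If $j\le i_k$, then $j$ is low in $z^k$, and hence in $z^l$.
- If $i_k<j\le i_l$, then $j$ is inner by the choice of $i_k$. So it does not cover $i_l$, and it is low in $z^l$.
- The case $j>i_l$ is impossible. The $D+1$ indices $i_{k+1},\ldots,i_l$ are high in $z^*$, so by Lemma 6.3 they would all cover $j$.

Therefore we can pass from $z^*$ to $z^l$ by making high indices low, one at a time. Each of these indices $j$ has $j\le i_l$, so $a_j\le a_{i_l}$. There are at least two changes, because $i_{k+1},\ldots,i_l$ are among these indices. The first change starts from a maximizer, so by Lemma 6.1 it leads to a vertex with $\mu\le a_j\le a_{i_l}$. By Lemma 6.2, each further change leads to a vertex with $\mu<a_{i_l}$. Hence $l$ is not good, and $k^*\le k+D$. This proves correctness.

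*4. The number of steps.* Sorting takes $O(n\log n)$ steps. To list the covers, we insert $b_1,b_2,\ldots$ into a balanced search tree [2] and report the larger keys at each insertion. This takes $O(n\log n+nD)$ steps, and assigning the slots takes $O(nD)$ more.

We precompute prefix sums of the endpoints and of their squares, separately over the outer and the inner indices. Each assignment used by the algorithm differs from one of the form "low up to $i$, high after $i$" only on covers of $i$. So it is stored, and its contributions to $E$ and $M$ are computed, in $O(D)$ steps.

Put $R=\sqrt{D\,n\,2^D}$. By the choice of $h$, we have $D\,2^h\le2R$, and the inner list has at most $1+R$ entries. There are fewer than $2^h$ patterns over all the layers. Each needs $O(\log n)$ evaluations for the search and contributes at most $D+1$ entries. Hence both lists have $O(R)$ entries, and they are built and combined in $O((D+\log n)R)$ steps.

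If $D\le\frac12\log_2n$, this quantity is $O(n)$. Otherwise $\log n=O(D)$, and it is $O(D^{3/2}\sqrt{n\,2^D})$. Finally, $nD\le n\log_2n$ when $2^D\le n$, and $nD\le D\sqrt{n\,2^D}$ when $2^D>n$. ∎

**Proof of Theorem 2.2.** Group the indices by the length of the longest chain that ends at them. For fixed $H$, this takes one pass after sorting, in which we keep the largest $b_j$ seen in each group. There are at most $H$ groups, and no index covers another index of its own group.

By Lemma 6.3, the low indices of $z^*$ form an initial segment of each group. So each group has at most $n+1$ candidate assignments, whose contributions are given by prefix sums. Let $X$ list all combinations of candidates for at most $\lceil H/2\rceil$ of the groups, and let $Y$ do the same for the remaining groups, of which there are at most $\lfloor H/2\rfloor$. Lemma 6.4 gives the result. ∎

**Proof of Theorem 3.1.**

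*1. Equalizing the sums.* Let $W$ be the largest of the sums of the $N$ problems. In a problem with sum $W'$, double all the numbers and append two copies of $3W-W'$. Together, the two copies exceed the sum $2W'$ of the other numbers, so they have opposite signs in any solution. Solvability is thus unchanged, and every problem now has $m+2$ numbers with sum $6W$.

*2. Blocks.* A *block of size $T$* is a list of integer pairs $(c_i,r_i)$, with $r_i>0$, such that
$$\sum r_i=T,\qquad\sum r_ic_i=0,\qquad[c_i-r_i,c_i+r_i]\subseteq[-T,T].$$
Its *overlap* is the largest number of intervals $[c_i-r_i,c_i+r_i]$ with a common point. Its *value* is the maximum, over signs $s_i=\pm1$, of
$$F(s)=2\sum s_ir_ic_i-\Bigl(\sum s_ir_i\Bigr)^2 .$$
Each problem gives a block of size $6W$ and overlap $m+2$: take its numbers as the $r_i$ and put $c_i=0$. The value is 0 if the problem is solvable, and at most $-1$ otherwise.

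*3. Joining two blocks.* Take two blocks of size $T$. Shift the centers of the first by $2T$ and those of the second by $-2T$, and add the pair $(0,3T)$. The result is a block of size $5T$. The shifted blocks lie in $[T,3T]$ and $[-3T,-T]$, so the new overlap exceeds the larger old overlap by at most 1.

We claim that the new value is the larger of the two old values. Suppose that the added pair has sign $+1$. Then the total signed sum $S$ is at least $T$. Consider a pair $(c,r)$ of the shifted second block. Changing its sign from $+1$ to $-1$ adds $4r(S-c-r)>0$ to $F$. So it is optimal to give all the pairs of the second block the sign $-1$.

Let $S_1$ be the signed sum of the first block. In terms of the unshifted centers of that block, we now have
$$F=2\sum_{\text{first}}s_ir_ic_i+4TS_1+4T^2-(2T+S_1)^2=2\sum_{\text{first}}s_ir_ic_i-S_1^2 .$$
This is the function $F$ of the first block. Symmetrically, the sign $-1$ on the added pair gives the function $F$ of the second block. The claim follows.

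Joining the $N$ blocks along a complete binary tree gives a block with $\nu=N(m+3)-1$ pairs and overlap at most $m+2+j$. Its centers are symmetric about 0, so $\sum c_i=0$. Its value is 0 if some problem is solvable, and at most $-1$ otherwise.

*4. From the block to interval data.* Put $n=3\nu$, which determines $\beta$. Take the $\nu$ intervals with midpoints $c_i$ and half-widths $r_i/\beta$. Their narrowed intervals are $[c_i-r_i,c_i+r_i]$. Add the $2\nu$ exactly known values
$$u\pm1,\ \ldots,\ u\pm(\nu-1),\ u\pm v,$$
where $u$ and $v$ are chosen below. At most two of these values coincide at any point, so $C\le m+j+4$.

Let $E_0=\frac1n\sum\widetilde x_i=2u/3$ and $M_0=\frac1n\sum(\widetilde x_i^2+\Delta_i^2)$. At the vertex with signs $s$,
$$E=E_0+\frac1\gamma\sum s_ir_i,\qquad M=M_0+\frac2\gamma\sum s_ir_ic_i .$$
Take $x=(1+k_0^2)E_0$, so that $t=\alpha x=\gamma E_0/\alpha$. Substitution into (1) gives
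$$Q_t=K+F(s)/\gamma,\qquad K=M_0-(1+k_0^2)E_0^2 .$$
By (a) and (d), it is enough to arrange that $0\le K<1/\gamma$. We have
$$nK=A+2v^2-\frac{2\nu}{3}(2k_0^2-1)u^2,\qquad A=\sum_{i=1}^{\nu}\Bigl(c_i^2+\frac{r_i^2}{\beta^2}\Bigr)+2\sum_{l=1}^{\nu-1}l^2 .$$
Take $u=\lceil A\rceil$. Since $k_0\ge1$ and $\nu\ge3$, we have $K\le0$ at $v=0$. Bisection now finds a rational $v\ge0$ with $0\le K<1/\gamma$. All the numbers in the construction have $\mathrm{poly}(m,j,B)$ bits, which gives the time bound. ∎

**Two lemmas for Theorem 4.1.** From now on $\alpha\le1$, so $\gamma\le2$. We also assume $\delta>0$ and put $t=\alpha x$. With $E_0=\frac1n\sum\widetilde x_i$ and $M_0=\frac1n\sum(\widetilde x_i^2+\Delta_i^2)$, define, for $s\in[-1,1]^n$,
$$E(s)=E_0+\frac1n\sum s_i\Delta_i,\qquad M(s)=M_0+\frac2n\sum s_i\Delta_i\widetilde x_i,$$
$$\widehat Q(s)=M(s)-E(s)^2-(t-\alpha E(s))^2 .$$
For a sign vector $s$, this is the value of $Q_t$ at the corresponding vertex. By (d), $G$ is the maximum of $\widehat Q$ over sign vectors. Let $\widehat G$ be its maximum over $[-1,1]^n$.

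**Lemma 6.5.** *The number $\widehat G$ can be computed in $O(n)$ steps, and $\widehat G-2\delta^2/n\le G\le\widehat G$.*

*Proof.* The function $\widehat Q$ is concave, and $\partial\widehat Q/\partial s_i=(2\Delta_i/n)(\widetilde x_i-\mu_t)$, where $\mu_t=\gamma E(s)-\alpha t$.

Start with all $s_i=1$, and move the coordinates continuously to $-1$, one after another, in non-decreasing order of $\widetilde x_i$. Along this path, $\mu_t$ does not increase. Stop when $\mu_t\le\widetilde x_i$ first holds for the current $i$, or at the end of the path. At the stopping point, the first-order conditions for a maximum hold. At most one coordinate is not $\pm1$, and the derivative in that coordinate is 0. Rounding it to the nearer sign loses at most $\gamma\Delta_i^2/n^2\le2\delta^2/n$.

The stopping point can be found without sorting, as in [12]. We select the median of the undecided midpoints in linear time [2], test the stopping condition there, and fix half of the undecided coordinates. The total work is $O(n)$. ∎

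The next lemma combines dynamic programming on a reduced list, as in [6], with the classical fact that a planar convex curve can be approximated within $\varepsilon$ by $O(\varepsilon^{-1/2})$ segments [4].

**Lemma 6.6.** *For $0<\eta\le\delta^2$, a number $G_\eta$ with $G_\eta\le G\le G_\eta+\eta$ can be computed in $O(n^{3/2}\delta/\sqrt\eta)$ steps.*

*Proof.* Write $\widehat Q=\mathrm{const}+P-\gamma S^2$, where $S=\frac1n\sum s_i\Delta_i$ and $P$ is a linear form in $s$. We assign the signs one at a time and keep a list of partial sums $(S,P)$, sorted by $S$. To add a sign, we merge two shifted copies of the list and then shorten the result as follows.

Let $u$ be the contribution of the unassigned signs to $S$. Both $|u|$ and the partial $|S|$ are at most $\frac1n\sum\Delta_i\le\delta$. For a fixed completion, the final value depends on the entry only through the additive term
$$P-\gamma S^2-2\gamma Su .$$
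As a function of $u$, this is a line with slope in $[-4\delta,4\delta]$. The lines are sorted by slope, so we can compute their upper envelope on $[-\delta,\delta]$ in linear time.

Along the envelope, the slopes and the left endpoints of the pieces both increase. Round both down to multiples of $\rho=\sqrt{\eta/n}$. From each run of pieces with the same pair of rounded values, keep only the last line. This leaves $O(\delta/\rho)$ entries.

Let $u$ lie in the piece of a discarded line $\ell$, and let $\ell'$ be the line kept from its run. The piece of $\ell'$ starts at some $u'\in[u,u+\rho]$, and $\ell'(u')\ge\ell(u')$. The two slopes differ by at most $\rho$, so $\ell'(u)\ge\ell(u)-\rho^2$.

Thus each shortening lowers the best attainable final value by at most $\eta/n$. The best value in the last list is the desired $G_\eta$, and the total work is $O(n\delta/\rho)$. ∎

**Proof of Theorem 4.1.** Correctness follows from (a), (d), and the two lemmas. For the running time, we may assume that $\delta>0$ and $n>32$. Write $G=G(t)$. We claim that, for $0<\varepsilon\le4\delta^2/n$,
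$$\text{the set }\{t:|G(t)|\le\varepsilon\}\text{ has length at most }8\varepsilon/\delta. \tag{4}$$

Put $\overline\Delta=\frac1n\sum\Delta_i\le\delta$, so that $E$ ranges over $[E_0-\overline\Delta,E_0+\overline\Delta]$. Let
$$I=\bigl[\alpha(E_0-\overline\Delta)-\delta/4,\ \alpha(E_0+\overline\Delta)+\delta/4\bigr].$$
For $t\in I$, set all $s_i$ equal to $\theta$, where $\theta=1/2$ if $t\ge\alpha E_0$ and $\theta=-1/2$ otherwise. Then $|t-\alpha E(s)|\le3\delta/4$. Also, $M(s)-E(s)^2$ equals $(1-\theta^2)\delta^2$ plus the variance of the numbers $\widetilde x_i+\theta\Delta_i$. Hence $\widehat G\ge\frac34\delta^2-\frac9{16}\delta^2$. By Lemma 6.5,
$$G(t)\ge\Bigl(\frac3{16}-\frac2n\Bigr)\delta^2>\frac{4\delta^2}{n}.$$
So the set in (4) does not meet $I$.

If $t<t'$ both lie to the right of $I$, then at every point of the box
$$Q_t-Q_{t'}=(t'-t)(t+t'-2\alpha E)\ge(t'-t)\,\delta/2 .$$
Therefore $G(t)-G(t')\ge(t'-t)\delta/2$, and the part of the set to the right of $I$ has length at most $4\varepsilon/\delta$. The left side is symmetric. This proves (4).

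The round with accuracy $\eta$ is started only if the previous bounds were inconclusive, and in that case $|G|\le4\eta$. The density of $t=\alpha x$ is at most $k_0\varphi$. By (4), the round is therefore started with probability at most $32k_0\varphi\eta/\delta$. By Lemma 6.6, its expected cost is $O(k_0\varphi\,n^{3/2}\sqrt\eta)$. Summing over $\eta=4^{-r}\delta^2/n$ gives $O(k_0\varphi\,n\,\delta)$. The first stage adds $O(n)$ steps, and the alternating exhaustive search at most doubles the total. ∎
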